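# Self-Play Is as Hard as an Adversary: Bandits with Knapsacks in Games and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bandits with Knapsacks* (BwK), a player with per-round budget $\rho$ can learn the optimum in a stochastic environment, but can guarantee only a $\rho$ fraction of it against an adversary. The environment that motivates much of this literature lies between the two: a fixed game in which the other players are also learning. We show that such *self-play* is exactly as hard as the adversarial case for a stretched-exponential length of time. In an $n$-player game, every player can secure a $\rho$ fraction of her optimum, up to any constant per-round error, in $O(\log n)$ rounds. Every larger fraction requires $2^{n^{\Omega(1)}}$ rounds. This holds unconditionally, with one resource, and even if the players coordinate and share full-information feedback.

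The result is an instance of a general theorem. Let a player's loss be any Lipschitz function of her average outcome and her average environment that is convex in the former. Then the best loss that can be guaranteed to all players within $2^{n^{o(1)}}$ rounds equals the best loss that one player can guarantee against an adversary. Every asymptotic adversarial lower bound for such a goal therefore holds in self-play, with the same constant.

## 1 Introduction

*Bandits with Knapsacks* (BwK), introduced in [BKS13], models a player who repeatedly takes actions that earn rewards and use up limited resources. A leading example is a bidder with a budget.

The two extreme environments for this problem behave very differently. If rewards and consumptions are i.i.d., the player can have sublinear regret. If an adversary picks them and the per-round budget $\rho$ is a constant, she can guarantee a $\rho$ fraction of the optimum and no more [BG19; CCK22; FT23]. Fikioris and Tardos [FT23] ask what is achievable between these extremes. They allow their adversary to be adaptive so that their results apply in games, where a player's environment is created by other learners.

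There are good reasons to expect a game to be easier than an adversary. The game does not change over time, and it has an equilibrium in which every player faces a stochastic environment and has no regret. The other players are not trying to cause harm, and we may even design their algorithms. Without budgets, such cooperation reduces regret from $\sqrt T$ to polylogarithmic [DFG21]. The question also matters for welfare, since bounds such as those of [FT25] deteriorate with the players' competitive ratio.

In this work we determine what self-play can guarantee, both for BwK and for a broad class of other learning goals. Unless the horizon is exponential in a power of the number of players, it cannot improve on the adversarial guarantee by any constant.

**Overview of our results.** Section 3 defines a *goal*: a loss that depends on the player's average outcome and average environment, and is convex in the former. Goals capture regret, competitive ratios, budgets, return-on-investment constraints, and load balancing. Each goal has a stochastic value $V_1$ and an adversarial value $V\ge V_1$ (Section 4).

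Section 5 records two upper bounds that follow from classical ideas. Independent bandit algorithms give all $n$ players loss $V+\varepsilon$ in $O(\log n)$ rounds. Coordinated players can reach $V_1+\varepsilon$ in $2^{O(n)}$ rounds.

Our main result is Theorem 6.1. For **every** goal and every $\varepsilon>0$, giving all players loss below $V-\varepsilon$ requires $2^{n^{\Omega(1)}}$ rounds. This yields a dichotomy for the worst-case number of rounds:

| Target loss | Rounds needed in self-play |
|---|---|
| above $V$ | $O(\log n)$ |
| strictly between $V_1$ and $V$ | $2^{n^{\Theta(1)}}$ |

The standard way to obtain fast dynamics in a game is to give each player an algorithm that withstands an adversary. Our theorem is a converse: in general games, no other method attains a better loss in polynomial or quasi-polynomial time.

Section 7 applies this to BwK. Theorem 7.1 shows that for every $\rho\in(0,1)$ the best fraction of the optimum in self-play is exactly $\rho$. The simple algorithm of [CCK22; FT23] is thus optimal even among centrally coordinated dynamics. Theorem 7.2 shows that linear regret persists in games that are $(\sigma,\sigma)$-stationary in the sense of [FT23], however close $\sigma<1$ is to $1$.

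The difficulty is that adversarial lower bounds rely on the player not knowing the future. A fixed game has no clock, and the players can explore it first and then replay what they found in any order and proportion. We construct a game in which the action profile itself determines a clock. Any profile that uses knowledge of a later phase moves the clock past that phase.

Our lower bound has limits. Its exponent depends on the goal and on $\varepsilon$, and is very small. It shows that some player fails, not that most do. The hard games are not auctions, and the players must learn them from feedback.

**Related work.** Adversarial BwK was introduced in [ISSS19] and developed in [KS20; CCK22]. The impossibility of no-regret learning under long-term constraints goes back to [MTY09]. Later work avoids it by restricting the adversary [FT23] or the benchmark [Bra+25]. For budgeted auctions, [Gai+23] proves welfare bounds that do not require convergence and observes vanishing regret in simulations of self-play.

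The closest results to ours are computational. Pacing equilibria of second-price auctions are PPAD-hard [CKK21]. Yang, Kumar, and Kroer [YKK26] show that no polynomial-time dynamics gives all bidders polynomially vanishing average regret, unless PPAD has randomized polynomial-time algorithms. Bernasconi, Castiglioni, Celli, and Farina [BCCF25] prove that constrained coarse correlated equilibria are PPAD-hard at inverse-polynomial accuracy, and ask about constant accuracy. These results apply to succinct games, which ours does not. They concern near-zero regret and do not determine a competitive ratio. Our bound needs no complexity assumption, locates the exact threshold, and covers all goals at once.

In the query model, approximate correlated equilibria take $O(\log n)$ queries [GR16], while approximate Nash equilibria take exponentially many [Bab16; CCT17; Rub16]. Hiding a long path that must be discovered one step at a time is a standard idea in such bounds [HPV89; HN18], and we use it too. The Nash lower bounds embed a Brouwer function. We instead embed an arbitrary online lower bound, through the layered construction of Section 6.

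The value $V$ is a form of Blackwell's *weak approachability* [Bla56], which Vieille [Vie92] characterized through differential games. Our Algorithm 1 uses the steering rule of Bernstein and Shimkin [BS15]. We include it for completeness and do not claim it as new.

## 2 Bandits with Knapsacks in Games

In this section we define BwK and its multi-player version, following the notation of [FT23].

There are $T$ rounds, $K$ actions, and $d$ resources, each with budget $B=\rho T$. An *environment* $y=(r,c)$ gives each action $a$ a reward $r(a)\in[0,1]$ and a consumption vector $c(a)\in[0,1]^d$. We extend these linearly to distributions $x\in\Delta([K])$. One action is the *null action*, with no reward or consumption.

In round $t$ the player picks an action without seeing the environment $y_t=(r_t,c_t)$. If she exceeds a budget, she earns nothing in that round and plays the null action from then on. She therefore consumes at most $B+1$ of each resource.

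Her total reward is $\mathtt{REW}$. The benchmark is the best fixed distribution,
$$\mathtt{OPT_{FD}}=\max\Big\{\sum_{t\le T^*}r_t(x)\;:\;T^*\le T,\ x\in\Delta([K]),\ \sum_{t\le T^*}c_t(x)\le B\mathbf 1\Big\}.$$
Let $\mathtt{LP}(y)=\max\{r(x):c(x)\le\rho\mathbf 1\}$ and $\bar y=\frac1T\sum_ty_t$. Taking $T^*=T$ gives
$$\mathtt{OPT_{FD}}\ge T\cdot\mathtt{LP}(\bar y).\tag{1}$$

An *$n$-player game* gives each player $i$ an environment $y_i(a_{-i})$ that depends on the actions of the others. The game is the same in every round.

A *coordinated dynamics* is a randomized algorithm, with no limit on computation, that controls all the players and does not know the game in advance. In each round it picks a profile $a\in[K]^n$ and then observes the entire environment $y_i(a_{-i})$ of every player. Any collection of learning algorithms, with bandit or full feedback and with any amount of communication, is a special case.

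## 3 General Goals

In this section we abstract the features of BwK that our theorems need.

An environment $y$ now gives each action $a$ an *outcome* $y(a)\in[0,1]^D$. Environments come from a nonempty compact convex set $\mathcal Y$. Games and dynamics are defined as before. Throughout, $\|\cdot\|$ is the maximum norm.

**Definition 3.1.** A *goal* is a function $\Phi:[0,1]^D\times\mathcal Y\to\mathbb R$ that is convex in its first argument and satisfies
$$|\Phi(z,y)-\Phi(z',y')|\le\|z-z'\|+\|y-y'\|.$$
A player who takes actions $a_t$ in environments $y_t$ has *loss* $\Phi\big(\frac1T\sum_ty_t(a_t),\ \frac1T\sum_ty_t\big)$.

**Remark 3.2.** Any Lipschitz constant can be scaled to $1$, and no convexity is required in the second argument. For BwK, write $z=(z_r,z_c)$. Earning an $\alpha\le1$ fraction of the optimum within budget corresponds to
$$\Phi_\alpha(z,y)=\frac\rho2\max\big\{\alpha\,\mathtt{LP}(y)-z_r,\ \|z_c\|-\rho\big\}.\tag{2}$$
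This is a goal because $\mathtt{LP}$ is $(1+1/\rho)$-Lipschitz. Indeed, if $y$ changes by $\eta$, a feasible distribution stays feasible after we mix in the null action with weight $\eta/(\rho+\eta)$. Other examples are external and swap regret, long-term constraints with a Lipschitz benchmark [MTY09], and online load balancing [EKMM09; KS20].

For a distribution $\mu$ over profiles, define
$$z_i(\mu)=\mathbb E_{a\sim\mu}[y_i(a_{-i})(a_i)],\qquad y_i(\mu)=\mathbb E_{a\sim\mu}[y_i(a_{-i})],\qquad \Phi_i(\mu)=\Phi(z_i(\mu),y_i(\mu)).$$
The loss of player $i$ in a game is $\Phi_i(\mu)$, where $\mu$ is the empirical distribution of play. We treat the goal as fixed, so all constants may depend on it.

## 4 Benchmarks and Algorithm

In this section we define the value of a goal and an algorithm that attains it.

**Benchmark.** In the *$k$-phase preview game*, the player sees each phase's environment before acting, but does not see later ones. A strategy $f$ consists of maps $f_g:\mathcal Y^g\to\Delta([K])$ for $g\in[k]$. Define
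$$V_k=\inf_f\ \sup_{u\in\mathcal Y^k}\ \Phi\Big(\frac1k\sum_{g=1}^ku_g\big(f_g(u_1,\dots,u_g)\big),\ \frac1k\sum_{g=1}^ku_g\Big),\qquad V=\sup_kV_k .$$
Here $V_1=\max_y\min_x\Phi(y(x),y)$ is the value in a known stationary environment. Theorem 5.1 shows that $V$ is the value against an adversary.

**Algorithm based on a simulated preview game.** Let $\psi(x,y)=(y(x),y)\in[0,1]^{(K+1)D}$, which is affine in each argument. The algorithm simulates the preview game and keeps real play close to the simulation.

> **Algorithm 1.** Input: $\eta\in(0,1)$ and a strategy $f$ for the $k$-phase preview game.
>
> Set $E_0=0$. For each phase $g=1,\dots,k$, lasting $H=\lfloor T/k\rfloor$ rounds:
> 1. Find a saddle point $(x_g,u_g)$ of $\min_{x}\max_{y\in\mathcal Y}\langle E_{g-1},\psi(x,y)\rangle$.
> 2. In each round, play a fresh sample from $x_g'=(1-\eta)x_g+\eta\cdot\mathrm{Unif}([K])$.
> 3. Form the importance-weighted estimate of the phase's average environment. Let $\hat y_g$ be a point of $\mathcal Y$ nearest to it.
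> 4. Set $E_g=E_{g-1}+\psi(x_g,\hat y_g)-\psi\big(f_g(u_1,\dots,u_g),u_g\big)$.
>
> Play arbitrarily in the remaining rounds.

## 5 Guarantees in Self-Play

In this section we state the two upper bounds. Their proofs are deferred to Appendix A.

**Theorem 5.1.** *Fix a goal and $\varepsilon\in(0,1]$, and let $T$ be large enough. With suitable input and bandit feedback, Algorithm 1 has loss at most $V+\varepsilon$ against any adaptive adversary, with probability $1-e^{-\Omega(T)}$. Conversely, every algorithm has expected loss at least $V-\varepsilon$ against some oblivious adversary.*

When players randomize independently, the others form an adaptive adversary for each of them. By a union bound, $O(\log n)$ rounds give all players loss at most $V+\varepsilon$ with high probability. Given much more time, a game is as easy as a stationary environment.

**Theorem 5.2.** *Let $\varepsilon\in(0,1]$ and $T\ge2K^n/\varepsilon$. Some coordinated dynamics gives every player loss at most $V_1+\varepsilon$ in every $n$-player game.*

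## 6 Impossibility Results for Self-Play

In this section we show that going below $V$ takes stretched-exponential time.

**Theorem 6.1.** *Fix a goal and $\varepsilon\in(0,1]$. There is $\kappa>0$ such that, for all large enough $n$, some distribution over $n$-player games has the following property. For every $T\le2^{n^\kappa}$ and every coordinated dynamics, with probability at least $1-2^{-n^\kappa}$ some player has loss at least $V-\varepsilon$.*

The game has a long time line whose points carry *labels*. Each label has a secret random column that assigns environments to a few players. A profile *displays* a label if it is correlated with that label's column. The clock is set just after the latest displayed label, and only columns of labels that the clock has reached affect the environments. As a result, the clock advances by at most one unit per round.

### The construction

**Parameters.** Let $\eta=\varepsilon/20$ and choose $k$ with $V_k\ge V-\varepsilon/2$. Let $Y\subseteq\mathcal Y$ be a finite $\eta$-net and let $\Sigma=[k]\times Y$. Let $w\le\eta/(2k)$ be a power of $1/2$, and set
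$$F=2+2/w,\qquad s=F\,2^F,\qquad J=\lceil F/\eta\rceil .$$
These are all constants. For an integer $m$, let $Q=2^m$ and $M_1=2(m+1+\log_2(1/w))$. For $j=1,\dots,J$ define
$$A_j=F(M_j+1)^F,\qquad q_j=\frac{\eta}{4|\Sigma|A_j},\qquad \gamma_j=\frac{\eta\, q_j^s}{2^{s+2}K},\qquad M_{j+1}=M_j+\frac{2KsF}{\gamma_j^2}.$$
The $\gamma_j$ are decreasing, and $1/\gamma_J$ is polynomial in $m$. So there is $\kappa>0$ such that $m=\lceil n^\kappa\rceil$ satisfies $m^2\gamma_J^{-4}\le n^{1/20}$ for all large $n$.

Split the players into $J$ *layers* of $N=\lfloor n/J\rfloor$ players each. Leftover players get a constant environment, and their actions are ignored. For large $n$ and every $j$,
$$N\gamma_j^4\ge m^2,\qquad \frac{4K}{N\gamma_j^3}\le n^{-0.9}\le\eta.\tag{3}$$

**Labels.** A *dyadic interval* is an interval $[p2^v,(p+1)2^v)\subseteq[0,Q)$ with $p,v$ integers and $2^v\ge w$. For $\theta\in[0,Q)$, let $Z(\theta)$ be the set of endpoints of the dyadic intervals containing $\theta$. Then $|Z(\theta)|\le M_1$.

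A *label* is a pair $(S,e)$, where $S$ is a set of at most $F$ multiples of $w$ in $[0,Q]$, and $e\in S$. We call $e$ its *date*. There are $2^{O(m)}$ labels.

**Tables.** For each player $i$ in layer $j$ and each label $\ell$, draw $h_i(\ell)\in\Sigma\cup\{\bot\}$ independently. Each symbol of $\Sigma$ has probability $q_j$. The *column* of $\ell$ consists of the values $h_i(\ell)$ of all players. These tables determine the game.

A *pattern* $\tau$ is a map from a set of at most $s$ labels to $\Sigma$. It may be empty. For a player $i$ in layer $j$, define
$$\chi_\tau(i)=\prod_{\ell\in\operatorname{dom}\tau}\big(\mathbb 1[h_i(\ell)=\tau(\ell)]-q_j\big)\in[-1,1].$$
For functions on layer $j$, write $\langle\phi,\phi'\rangle_j=\frac1N\sum_i\phi(i)\phi'(i)$. The tables are *regular* if
$$|\langle\chi_\tau,\chi_{\tau'}\rangle_j|\le\gamma_j^2/2\quad\text{for all $j$ and all patterns with }\operatorname{dom}\tau\ne\operatorname{dom}\tau'.$$

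**Displays.** Fix a profile $a$ and two auxiliary numbers $\xi\in[1,2]$ and $\omega\in[0,1)$. For an action $b$, let $\mathbf 1_b(i)=\mathbb 1[a_i=b]$. For a nonempty set $L$ of at most $s$ labels, define
$$\mathrm{score}_j(L)=\max_{\tau:\ \operatorname{dom}\tau=L}\ \max_{b\in[K]}\ |\langle\chi_\tau,\mathbf 1_b\rangle_j| .$$
The set $L$ is *flagged* in layer $j$ if its score is at least $\xi\gamma_j$. A label is *displayed* in layer $j$ if it belongs to a set flagged in that layer.

**The clock.** Let $\pi$ be the least nonnegative integer that exceeds the date of every label displayed in any layer. The *clock* is
$$\theta=\min\{\pi,Q-1\}+\omega .$$
A profile is *early* if $\pi\le Q-1$ for every $\xi$. In an early profile, every displayed label has date less than $\theta$.

**Environments.** Let $Z_1=Z(\theta)$. Obtain $Z_{j+1}$ from $Z_j$ by adding the points of $S$ for every label $(S,e)$ displayed in layer $j$. A label $(S,e)$ is *active* in layer $j$ if $S\subseteq Z_j$ and $e\le\theta$.

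For a player $i$ in layer $j$, consider the symbols $h_i(\ell)\ne\bot$ of the labels active in that layer. Pick one, $(g,y)$, with the largest $g$, breaking ties in a fixed way, and set $Y_i(a,\xi,\omega)=y$. If there is none, use a fixed element of $Y$. Finally, define the game by
$$y_i(a_{-i})=\mathbb E_{\xi,\omega}\big[Y_i((1,a_{-i}),\xi,\omega)\big],$$
where $\xi$ and $\omega$ are independent and uniform, and $(1,a_{-i})$ is the profile in which $i$ plays action $1$. This lies in $\mathcal Y$ by convexity.

### The two main lemmas

**Lemma 6.2.** *For every coordinated dynamics and $T\le Q$, with probability at least $1-2^{-m}$ the tables are regular and all $T$ profiles played are early.*

**Lemma 6.3.** *If the tables are regular and $\mu$ is any distribution over early profiles, then $\Phi_i(\mu)\ge V_k-10\eta$ for some player $i$.*

*Proof sketch.* We would like to cut the distribution of the clock into $k$ equally likely phases, each recognized by its own labels. Every sequence of $k$ environments is then faced by some group of players. If play in each phase displays no label of a later phase, the groups together define a strategy in the preview game. One group must then have loss about $V_k$.

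The obstacle is that the right cut points depend on $\mu$, while only a few labels can be active at once. We therefore allow phases that are not in time order. We pick $F$ important points, and order outcomes first by which of these points lie in $Z_j$ and only then by time. Displaying a label of a later phase now either contradicts the definition of the clock or adds an important point to $Z_{j+1}$. Points can be added at most $F$ times, so in one of the $J$ layers this rarely happens. ∎

The full proofs of both lemmas are in Appendix B. Theorem 6.1 follows by applying Lemma 6.3 to the empirical distribution of play, since $V_k-10\eta\ge V-\varepsilon$.

**Remark 6.4.** The hard games are large markets. With regular tables, no player can change another player's environment by more than $n^{-0.9}$ (Lemma B.1(d)).

**Remark 6.5.** The theorem also bounds query complexity. Let $T=\lfloor2^{n^\kappa}\rfloor$, and suppose an algorithm makes at most $\varepsilon T/4$ payoff queries and outputs a distribution $\mu$. Play its queries, and then sample from $\mu$ until round $T$. By Hoeffding's inequality, with probability $1-o(1)$ every player's loss is within $\varepsilon$ of $\Phi_i(\mu)$. Hence $\max_i\Phi_i(\mu)\ge V-2\varepsilon$ with probability $1-o(1)$.

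## 7 Tight Competitive Ratio for BwK in Games

In this section we return to BwK with hard budgets and the benchmark $\mathtt{OPT_{FD}}$. The proofs are deferred to Appendix C.

**Theorem 7.1.** *Fix $\rho\in(0,1)$.*

1. *If all players run the algorithm of [FT23], then in every game, with probability at least $1-1/T$, every player has*
$$\mathtt{REW}\ge\rho\,\mathtt{OPT_{FD}}-O\big(\rho^{-1}\sqrt{KT\log(dnT)}\big).$$
2. *For every $\alpha\in(\rho,1]$ there are $\delta,\kappa>0$ such that the following holds for large $n$. There is a distribution over $n$-player games with one resource and $\lceil1/\rho\rceil+1$ actions such that, for every $1/\delta<T\le2^{n^\kappa}$ and every coordinated dynamics, with probability at least $1-2^{-n^\kappa}$ some player has*
$$\mathtt{REW}\le\alpha\,\mathtt{OPT_{FD}}-\delta T.$$

The first part is the known adversarial guarantee, and the second shows that it is tight.

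One might still hope for no regret when the other players have little total effect. Adapting the definition of [FT23], call a game *$(\sigma,\sigma)$-stationary* if every reward and consumption of every player has minimum over $a_{-i}$ at least $\sigma$ times its maximum.

**Theorem 7.2.** *Let $\rho=1/4$ and $\sigma\in(0,1)$. The second part of Theorem 7.1 holds with $\alpha=1$ for $(\sigma,\sigma)$-stationary games with one resource and two actions, where $\delta$ and $\kappa$ depend on $\sigma$.*

**Remark 7.3.** The proof shows that $V>0$ for the goal (2) with $\alpha=1$. By Remark 6.5, constrained coarse correlated equilibria need $2^{n^{\Omega(1)}}$ queries at constant accuracy, with two actions and one constraint per player. This answers the query version of the question in [BCCF25].

## A Deferred proofs of Section 5

**Proof of Theorem 5.1.** Let $\eta=\varepsilon/11$, $k=\lceil(K+1)D/\eta^2\rceil$, and $T\ge k/\eta$. Choose $f$ with worst-case loss at most $V_k+\eta$.

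The saddle point in step 1 exists by the minimax theorem. For all $x$ and $y$ it satisfies
$$\langle E_{g-1},\psi(x_g,y)\rangle\le\langle E_{g-1},\psi(x,u_g)\rangle.$$
So $\langle E_{g-1},E_g-E_{g-1}\rangle\le0$. This gives $\|E_k\|_2^2\le k(K+1)D$, and hence $\|E_k/k\|\le\eta$.

Let $\bar y_g$ be the true average environment in phase $g$. Importance weights are at most $K/\eta$. By Azuma's inequality and a union bound, with probability $1-e^{-\Omega(T)}$ the following hold in every phase:

- the estimate is within $\eta$ of $\bar y_g$, so $\|\hat y_g-\bar y_g\|\le2\eta$;
- the average realized outcome is within $\eta$ of $\bar y_g(x_g')$, and so within $4\eta$ of $\hat y_g(x_g)$.

The leftover rounds change each overall average by at most $\eta$. The real average outcome is therefore within $6\eta$ of the simulated one, and the real average environment is within $4\eta$ of the simulated one. The loss is at most $V_k+11\eta\le V+\varepsilon$.

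For the converse, choose $k$ with $V_k\ge V-\varepsilon/2$. Given $u\in\mathcal Y^k$, let the adversary play $u_g$ throughout phase $g$, and $u_k$ in the leftover rounds. The algorithm's expected action frequencies in phase $g$ depend only on $u_1,\dots,u_g$, so they form a preview strategy. By Jensen's inequality, the expected loss is at least that strategy's loss on $u$, minus $2k/T$. For large $T$ and some $u$, this is at least $V-\varepsilon$. ∎

**Proof of Theorem 5.2.** Play each of the $K^n$ profiles once, which reveals the game. For a mixed profile $x$, let $y_i(x_{-i})$ be the expected environment of player $i$, and consider the correspondence
$$x\mapsto\prod_i\big\{x_i'\in\Delta([K]):\ \Phi\big(y_i(x_{-i})(x_i'),\,y_i(x_{-i})\big)\le V_1\big\}.$$
It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, whose product distribution $\mu$ satisfies $\Phi_i(\mu)\le V_1$ for all $i$.

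Play each profile $a$ another $\lfloor(T-K^n)\mu(a)\rfloor$ times, and fill the remaining rounds arbitrarily. Each $a$ is then played at least $(T-K^n)\mu(a)$ times in total. The empirical distribution is within total variation distance $K^n/T$ of $\mu$, so all losses are at most $V_1+2K^n/T$. ∎

## B Deferred proofs of Section 6

We first show that the clock cannot be advanced quickly.

**Proof of Lemma 6.2.** Suppose $\operatorname{dom}\tau\ne\operatorname{dom}\tau'$. Some label lies in exactly one of the domains, and contributes an independent centered factor to $\chi_\tau(i)\chi_{\tau'}(i)$. These products thus have mean zero, lie in $[-1,1]$, and are independent across $i$. By Hoeffding's inequality and (3), the pair violates regularity in layer $j$ with probability at most $2e^{-N\gamma_j^4/8}\le2e^{-m^2/8}$. There are $2^{O(m)}$ pairs and layers.

Number the rounds $t=0,\dots,T-1$. Let $\Gamma_t$ be defined like the true game, except that only sets whose labels all have date less than $t$ can be flagged. In $\Gamma_t$ we have $\pi\le t$ and $\theta<t+1$. So $\Gamma_t$ is determined by the columns of labels with date less than $t+1$.

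Consider a virtual run in which the dynamics receives its round-$t$ feedback from $\Gamma_t$. Its round-$t$ profile $a^t$ is determined by its coins and by the columns with date less than $t$. Call $a^t$ *blind* if, in every layer $j$, every set containing a label of date at least $t$ has score less than $\gamma_j/2$.

Fix a layer $j$, an action $b$, and a pattern $\tau$ whose domain contains a label $\ell$ of date at least $t$. Condition on the coins and on all columns except that of $\ell$. This fixes $a^t$. Then $\langle\chi_\tau,\mathbf 1_b\rangle_j$ is an average of $N$ independent mean-zero terms, each with range at most $1$. Its absolute value reaches $\gamma_j/2$ with probability at most $2e^{-N\gamma_j^2/2}\le2e^{-m^2/2}$. There are $2^{O(m)}$ choices of $(t,j,b,\tau)$.

Therefore, with probability at least $1-2^{O(m)}e^{-m^2/8}\ge1-2^{-m}$, the tables are regular and every $a^t$ is blind.

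Changing one action changes each score by at most $1/N<\gamma_j/2$. So if $a^t$ is blind, the true game and $\Gamma_t$ flag the same sets at $a^t$ and at every $(1,a^t_{-i})$, and they give the same feedback. By induction, the real run equals the virtual run. Its round-$t$ profile has $\pi\le t\le Q-1$ for all $\xi$, so it is early. ∎

Next we collect the consequences of regularity. Fix a layer $j$, and drop the index from $q_j$, $\gamma_j$, and $\langle\cdot,\cdot\rangle_j$. For a pattern $\tau$, let $I_\tau$ be the set of players in the layer with $h_i(\ell)=\tau(\ell)$ for all $\ell\in\operatorname{dom}\tau$. Let $p_\tau(a)\in\Delta([K])$ be the empirical distribution of their actions in profile $a$.

**Lemma B.1.** *With regular tables, the following hold for every layer $j$, profile $a$, and values $\xi,\omega$.*

- **(a)** *At most $2K/\gamma^2$ sets have score at least $\gamma$, and at most $A_j$ labels are active.*
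- **(b)** *For every pattern $\tau$, the set $I_\tau$ is nonempty. At most an $\eta$ fraction of its players have $h_i(\ell)\ne\bot$ for some active $\ell\notin\operatorname{dom}\tau$.*
- **(c)** *If $\tau'$ is a restriction of $\tau$ and no label of $\operatorname{dom}\tau\setminus\operatorname{dom}\tau'$ is displayed in layer $j$, then $\|p_\tau(a)-p_{\tau'}(a)\|_1\le\eta$.*
- **(d)** *If $a'$ differs from $a$ in one action, then $\|\mathbb E_{\xi,\omega}[Y_i(a,\xi,\omega)-Y_i(a',\xi,\omega)]\|\le n^{-0.9}\le\eta$ for every $i$.*

**Proof.** (a) This is the usual argument for the Johnson bound. Suppose $R\ge1$ distinct sets have score at least $\gamma$, all witnessed by the same action $b$. Add up the witnessing functions $\chi_\tau$, with signs chosen so that each has inner product at least $\gamma$ with $\mathbf 1_b$. Cauchy–Schwarz and regularity give
$$R^2\gamma^2\le R+R^2\gamma^2/2,$$
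so $R\le2/\gamma^2$. Summing over $b$ proves the first claim.

Each flagged set adds at most $sF$ points to $Z_{j+1}$. By induction $|Z_j|\le M_j$, so at most $F(M_j+1)^F=A_j$ labels are active.

(b) Write $|\tau|$ for the size of the domain, and $\tau''\subseteq\tau$ for restrictions. Expanding the product of indicators gives
$$\mathbf 1_{I_\tau}=\sum_{\tau''\subseteq\tau}q^{|\tau|-|\tau''|}\chi_{\tau''}.\tag{4}$$
The empty pattern has $\chi\equiv1$, and $2^s\gamma^2/2\le q^{s+1}/2$. Regularity therefore yields
$$\Big|\frac{|I_\tau|}{Nq^{|\tau|}}-1\Big|\le\frac q2.\tag{5}$$

Let $\ell\notin\operatorname{dom}\tau$ and $\nu\in\Sigma$. The indicator of $h_i(\ell)=\nu$ is $q+\chi_{\ell\mapsto\nu}$. By (4), (5), and regularity, its inner product with $\mathbf 1_{I_\tau}$ is at most
$$q^{|\tau|+1}(1+q/2)+q^{s+1}/2\le2q^{|\tau|+1}.$$
By (5), these players form at most a $4q$ fraction of $I_\tau$. Summing over symbols and active labels gives $4q|\Sigma|A_j=\eta$.

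(c) Define
$$\tilde p_\tau(b)=q^{-|\tau|}\langle\mathbf 1_{I_\tau},\mathbf 1_b\rangle=\sum_{\tau''\subseteq\tau}q^{-|\tau''|}\langle\chi_{\tau''},\mathbf 1_b\rangle .$$
By (5), $\|\tilde p_\tau-p_\tau(a)\|_1\le q/2\le\eta/8$, and likewise for $\tau'$.

The difference $\tilde p_\tau-\tilde p_{\tau'}$ consists of the terms with $\tau''\not\subseteq\tau'$. The domain of each such $\tau''$ contains an undisplayed label, so it is not flagged, and its score is below $2\gamma$. Hence
$$\|\tilde p_\tau-\tilde p_{\tau'}\|_1\le K\,2^sq^{-s}\cdot2\gamma=\eta/2.$$
The triangle inequality completes the claim.

(d) The value $Y_i$ depends on the profile only through the flagged sets. Suppose the changed action is in layer $j$. Only the scores of that layer move, each by at most $1/N$. A set changes status only if $\xi\gamma$ lies between its two scores, which has probability at most $1/(N\gamma)$. This also requires one of the two scores to be at least $\gamma$, which by (a) holds for at most $4K/\gamma^2$ sets. The claim follows from a union bound and (3). ∎

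**Proof of Lemma 6.3.** Draw $a\sim\mu$ and independent uniform $\xi,\omega$. All probabilities below refer to this experiment.

*Step 1: choosing the important points.* Since $\omega$ is independent of $\pi$, each dyadic interval of length $w$ contains $\theta$ with probability at most $w$.

Process the dyadic intervals from shortest to longest. The *residual* of an interval is the probability that $\theta$ lies in it but in none of its marked proper subintervals. Mark an interval if its residual is at least $w$. Mark $[0,Q)$ in any case.

An interval of length $w$ has residual at most $w$. The residual of a longer interval is the sum of the residuals of its unmarked halves. So every residual is at most $2w$. The residuals of marked intervals are probabilities of disjoint events, so at most $1+1/w$ intervals are marked. Let $\mathcal F$ be the set of their endpoints. Then $|\mathcal F|\le F$.

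*Step 2: choosing the layer.* The sets $S_j=Z_j\cap\mathcal F$ increase with $j$, so
$$\sum_{j=1}^J\Pr[S_{j+1}\ne S_j]\le F.$$
Fix a layer $j$ with
$$\Pr[S_{j+1}\ne S_j]\le\eta.\tag{6}$$
From now on, "active" and "displayed" refer to this layer.

*Step 3: classifying outcomes.* The set $S_j$ always contains $0$ and $Q$. Define the random label
$$\Lambda=\big(S_j,\ \max\{e\in S_j:e\le\theta\}\big).$$
Let $\mathcal L$ be the set of values it takes with positive probability, so $|\mathcal L|\le F2^F=s$. Order the labels $(S,e)\in\mathcal L$ first by $|S|$, then by a fixed order on sets of equal size, and then by $e$. Write $\prec$ for this order. We claim three properties.

1. *$\Lambda$ is the last active label of $\mathcal L$.* It is active by definition. Any active $(S',e')\in\mathcal L$ has $S'\subseteq Z_j\cap\mathcal F=S_j$. Either $|S'|<|S_j|$, or $S'=S_j$ and $e'\le\theta$. In both cases $(S',e')\preceq\Lambda$.

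2. *If $S_{j+1}=S_j$, no label of $\mathcal L$ after $\Lambda$ is displayed.* A displayed $(S',e')\in\mathcal L$ has $S'\subseteq S_{j+1}=S_j$. It also has $e'<\theta$, because $a$ is early. So it is active, and property 1 applies.

3. *$\Pr[\Lambda=\ell]\le2w$ for every $\ell$.* Let $\ell=(S,e)$, and let $e^+$ be the successor of $e$ in $S$. Take two outcomes with $\Lambda=\ell$. Their clocks $\theta,\theta'$ lie in $[e,e^+)$. The smallest marked interval containing $\theta$ has both endpoints in $Z(\theta)\cap\mathcal F\subseteq S$. It therefore contains $[e,e^+)$, and hence $\theta'$. By symmetry, the two clocks have the same smallest marked interval. So $\Pr[\Lambda=\ell]$ is at most the residual of that interval.

*Step 4: forming the phases.* For $\ell\in\mathcal L$, let $g(\ell)=\lceil k\Pr[\Lambda\preceq\ell]\rceil\in[k]$, which is nondecreasing along $\prec$. Let $G=g(\Lambda)$. By property 3, $\Pr[G\le g]\in[g/k-2w,\ g/k]$ for each $g=0,\dots,k$. Hence
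$$\big|\Pr[G=g]-1/k\big|\le2w\le\eta/k\qquad\text{for all }g\in[k].\tag{7}$$
In particular, every phase has positive probability.

*Step 5: extracting a preview strategy.* For $u_1,\dots,u_g\in Y$, let $\tau(u_1,\dots,u_g)$ be the pattern with domain $\{\ell\in\mathcal L:g(\ell)\le g\}$ that maps $\ell$ to $(g(\ell),u_{g(\ell)})$. Define
$$f_g(u_1,\dots,u_g)=\mathbb E\big[p_{\tau(u_1,\dots,u_g)}(a)\ \big|\ G=g\big].$$
Extend $f$ to $\mathcal Y$ by rounding its arguments to the net $Y$. This is a preview strategy, so its worst-case loss is at least $V_k$. Rounding a sequence to $Y$ changes its loss by at most $2\eta$. So there is $u\in Y^k$ with
$$\Phi(z^*,y^*)\ge V_k-2\eta,\qquad z^*=\frac1k\sum_gu_g\big(f_g(u_1,\dots,u_g)\big),\qquad y^*=\frac1k\sum_gu_g.\tag{8}$$

*Step 6: finding a player with high loss.* Let $I=I_{\tau(u)}$, and let $\operatorname{avg}_i$ denote the average over $i\in I$.

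Suppose that $i\in I$ has $h_i(\ell)=\bot$ for every active $\ell\notin\mathcal L$. By property 1, the largest first coordinate among her symbols of active labels is $G$. All such symbols with first coordinate $G$ equal $(G,u_G)$, so $Y_i(a,\xi,\omega)=u_G$. Thus Lemma B.1(b) gives
$$\operatorname{avg}_i\Pr[Y_i(a,\xi,\omega)\ne u_G]\le\eta.$$
By Lemma B.1(d), $y_i(a_{-i})$ is within $\eta$ of $\mathbb E_{\xi,\omega}[Y_i(a,\xi,\omega)]$. Together these imply
$$\operatorname{avg}_i\big\|y_i(\mu)-\mathbb E[u_G]\big\|\le2\eta,\qquad \big\|\operatorname{avg}_iz_i(\mu)-\mathbb E\big[u_G(p_{\tau(u)}(a))\big]\big\|\le2\eta .$$

When $S_{j+1}=S_j$, property 2 shows that no $\ell\in\mathcal L$ with $g(\ell)>G$ is displayed. Lemma B.1(c) then gives $\|p_{\tau(u)}(a)-p_{\tau(u_1,\dots,u_G)}(a)\|_1\le\eta$. Using (6) for the remaining outcomes,
$$\Big\|\mathbb E\big[u_G(p_{\tau(u)}(a))\big]-\sum_g\Pr[G=g]\,u_g\big(f_g(u_1,\dots,u_g)\big)\Big\|\le2\eta .$$

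By (7), replacing every $\Pr[G=g]$ by $1/k$ costs at most $\eta$ in total. Therefore
$$\operatorname{avg}_i\|y_i(\mu)-y^*\|\le3\eta,\qquad\|\operatorname{avg}_iz_i(\mu)-z^*\|\le5\eta .$$
The Lipschitz property, convexity, and (8) now give
$$\operatorname{avg}_i\Phi_i(\mu)\ \ge\ \operatorname{avg}_i\Phi(z_i(\mu),y^*)-3\eta\ \ge\ \Phi\big(\operatorname{avg}_iz_i(\mu),y^*\big)-3\eta\ \ge\ \Phi(z^*,y^*)-8\eta\ \ge\ V_k-10\eta .$$
Some player in $I$ has at least this loss. ∎

## C Deferred proofs of Section 7

We first translate Theorem 6.1 to hard budgets. With one resource, write
$$\Psi_\alpha(z,y)=\max\{\alpha\,\mathtt{LP}(y)-z_r,\ z_c-\rho\},$$
so that the goal (2) is $\frac\rho2\Psi_\alpha$.

**Lemma C.1.** *If the goal (2) has $V>0$ on a set $\mathcal Y$ of one-resource environments, then the conclusion of Theorem 7.1(2) holds for games with environments in $\mathcal Y$.*

**Proof.** The rule that a player switches to the null action after exceeding her budget can be made part of the dynamics. Apply Theorem 6.1 with $\varepsilon=V/2$ and let $\delta=V/\rho$. With the stated probability, some player has $\Psi_\alpha\ge\delta$.

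This player consumes at most $B+1$, so $z_c-\rho\le1/T<\delta$. Hence $\alpha\,\mathtt{LP}(\bar y)-z_r\ge\delta$. The claim follows from $\mathtt{REW}\le Tz_r$ and (1). ∎

**Proof of Theorem 7.1.** By [FT23, Theorem 5.2] with both stationarity parameters equal to zero, their algorithm satisfies
$$\mathtt{REW}\ge\rho\,\mathtt{OPT_{FD}}-O\big(\rho^{-1}\sqrt{KT\log(dT/\delta')}\big)$$
with probability at least $1-\delta'$ against any adaptive adversary. Once their coins are fixed, the other players form a deterministic adaptive adversary. Taking $\delta'=1/(nT)$ and a union bound proves the first part.

For the second part we use the increasing-rewards example of [BG19; FT23]. Let $k=\lceil1/\rho\rceil$, $\lambda=(\alpha-\rho)/4$, and $\delta_0=\lambda^k/(2k)$. Let $\mathcal Y$ consist of all one-resource environments with $k$ actions and the null action.

In environment $u_g$, action $g$ has reward $\lambda^{k-g}$ and consumption $1$, and all other entries are zero. Suppose that a preview strategy has $\Psi_\alpha\le\delta_0$ on each of the $k$ sequences $(u_1,\dots,u_g,0,\dots,0)$. Let $x_g$ be its probability of playing action $g$ after seeing $u_1,\dots,u_g$.

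On the $g$-th sequence, action $g$ has average consumption $1/k\le\rho$, so $\mathtt{LP}\ge\lambda^{k-g}/k$. The strategy earns
$$z_r=\frac1k\sum_{g'\le g}x_{g'}\lambda^{k-g'}\le\frac{\lambda^{k-g}}k(x_g+2\lambda).$$
It follows that $x_g\ge\alpha-2\lambda-k\delta_0\lambda^{g-k}\ge\alpha-3\lambda$ for every $g$.

On the last sequence the strategy then has $z_c\ge\alpha-3\lambda=\rho+\lambda>\rho+\delta_0$, a contradiction. So $V\ge V_k\ge\rho\delta_0/2>0$, and Lemma C.1 applies. ∎

**Proof of Theorem 7.2.** Let $\beta=(1-\sigma)/4$. Let $\mathcal Y$ consist of the environments with one non-null action whose reward and consumption lie in $[\frac12-\beta,\frac12+\beta]$. Every game over $\mathcal Y$ is $(\sigma,\sigma)$-stationary, since $(1-2\beta)/(1+2\beta)\ge1-4\beta=\sigma$.

Consider two sequences in the two-phase preview game. Both start with $(r,c)=(\frac12,\frac12)$. They continue with
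$$(r_\pm,c_\pm)=\big(\tfrac12\pm\beta,\ \tfrac12\pm\tfrac\beta2\big).$$
The ratios $b_\pm=r_\pm/c_\pm$ satisfy $b_+>1>b_-$. On each sequence the average consumption exceeds $\rho$, so
$$\mathtt{LP}=\rho\,\frac{\frac12+r_\pm}{\frac12+c_\pm}=v_\pm+b_\pm(\rho-v_\pm),\qquad\text{where }v_\pm=\frac{\rho}{2\pm\beta}.$$

Let $v$ be the first phase's contribution to $z_c$. This is also its contribution to $z_r$, and it is the same on both sequences. If $z_c\le\rho$, then $z_r\le v+b_\pm(\rho-v)$. So $\Psi_1\le0$ requires $(1-b_\pm)(v-v_\pm)\ge0$. The two sequences thus require $v\le v_+$ and $v\ge v_-$, which is impossible because $v_+<v_-$.

The larger of the two losses is therefore positive for every strategy. It is a continuous function of three probabilities, so its minimum is positive as well. Hence $V\ge V_2>0$, and Lemma C.1 applies. ∎
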